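# CONVERGENCE RATE OF OPTIMAL SOLUTIONS IN STOCHASTIC PROGRAMMING — THE PRICE OF AN EFFICIENT LOCATION ESTIMATE

Claude

*Autonomous unpublished manuscript*

Consider a strongly concave stochastic program whose distribution is known up to a location parameter. If the integrand is Lipschitz in the random element, then by a result of Kaňková [6] every $\sqrt N$-consistent estimate of the parameter gives an estimate of the optimal solution with error of order $N^{-1/4}$.

We show that an improvement of this rate can cost exactly one half of the efficiency of the parameter estimate. Let $V_N$ be the mean square error of the best equivariant estimate. We construct one problem, with a scalar parameter and a continuous density, in which the exponent $1/4$ cannot be increased by any estimates whose mean square error is at most $cV_N$ with $c<2$. This holds at almost every value of the parameter. In the other direction, a randomized estimate with mean square error exactly $2V_N$ gives the rate $N^{-1/2}$. It does so at every value of the parameter, for every distribution with finite variance and every strongly concave integrand that is Lipschitz in both arguments.

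Finally, for a scalar decision and in the worst case, we bound the factor by which location estimates not depending on the integrand must lose against the empirical distribution. The lower and upper bounds agree up to absolute constants.

## 1. INTRODUCTION

Let $E_n$ denote the $n$-dimensional Euclidean space, let $X\subset E_n$ be a nonempty, compact, convex set, and let $g(x,z)$ be a real-valued function on $X\times E_s$. Let $\eta^1,\eta^2,\dots$ be independent random vectors in $E_s$ with a known distribution function $F_0$, and let $\sigma>0$ satisfy
$$\mathsf E\|\eta^1-\mathsf E\eta^1\|^2\le s\sigma^2 .$$
For $a\in E_s$ we consider the problem
$$\max\{G(x,a)\mid x\in X\},\qquad G(x,a)=\int g(x,z+a)\,\mathrm dF_0(z). \tag{1}$$
Throughout the paper we assume that, with positive constants $\rho,L,L'$,

i) $g(x,z)+\rho\|x\|^2$ is concave in $x$ for every $z$,

ii) $g(x,z)$ is Lipschitz in $z$ with constant $L$ for every $x\in X$,

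iii) $g(x,z)$ is Lipschitz in $x\in X$ with constant $L'$ for every $z$.

Problem (1) then has a unique solution $x_a$.

The parameter $a$ is unknown, and we observe $\xi^i=a+\eta^i$, $i=1,\dots,N$. An *estimate* $\hat a_N$ is a measurable function of these observations and, possibly, of an independent randomization. It yields the decision $x_{\hat a_N}$. The symbols $P_a$, $\mathsf E_a$ refer to the true value $a$.

Under i) and ii), Kaňková [6, Theorems 1 and 5] proved that
$$\|x_a-x_b\|^2\le \frac{4L}{\rho}\,\|a-b\|, \tag{2}$$
and used this to transfer convergence rates from $\hat a_N$ to $x_{\hat a_N}$. The rate $N^{-1/2}$ for the parameter becomes $N^{-1/4}$ for the solution. Stability under more general perturbations of the measure is studied in [10], [12].

Two later results suggest that $N^{-1/4}$ should be easy to improve. First, the maximizer $x^{\rm emp}_N$ of $\sum_i g(x,\xi^i)$ over $X$ makes no use of the parametric model, and under i) and iii) it satisfies
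$$\mathsf E_a\|x_N^{\rm emp}-x_a\|^2\le C\,\frac{L'^2}{\rho^2N}; \tag{3}$$
this follows from the bound on the expected loss in [11]. (The letter $C$ denotes absolute constants, not always the same.) Second, Elmachtoub, Lam, Zhang and Zhao [4] proved that in smooth, regular, correctly specified models it is asymptotically even better to substitute the maximum likelihood estimate.

The aim of this paper is to show that without regularity, efficiency for the parameter and accuracy for the solution can exclude each other, and to locate the boundary exactly. Let $V_N$ be the mean square error of Pitman's best equivariant estimate.

- Theorem 1 gives a fixed problem in which estimates with mean square error at most $cV_N$, $c<2$, cannot improve the exponent $1/4$ at almost any $a$.
- Theorem 2 shows that $c=2$ always permits the exponent $1/2$.
- Theorem 3 shows that the constant in Theorem 2 must exceed the one in (3) by a dimension-dependent factor, if one estimate is to serve all integrands.

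**Remarks.**

1. Assumption iii) is not needed for (2); in [6] it appears in the chance constrained case. We use it for Theorem 2, and all our examples satisfy it.

2. Bickel and Ritov [1] asked whether an estimate can be optimal for its own loss and also for substitution into functionals. Their impossibility results concern nonparametric models and large classes of functionals. Theorem 1 concerns one real parameter and one optimization problem.

3. The estimate in Theorem 2 is a draw from Pitman's fiducial distribution [8]. It is well known that a posterior draw has twice the quadratic risk of the posterior mean. Blau and Michaeli [2, Theorem 4] use this fact to bound the cost of requiring an estimate to have the distribution of the signal. The new assertions here are the rate of the resulting solution at every $a$, and the necessity of the factor 2 for any improvement of the exponent.

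## 2. AUXILIARY ASSERTIONS

**Lemma 1.** Let $a,b\in E_s$ and $\phi(z)=g(x_b,z)-g(x_a,z)$. Then
$$2\rho\|x_a-x_b\|^2\le\int[\phi(z+b)-\phi(z+a)]\,\mathrm dF_0(z)\le 2L\|a-b\|. \tag{4}$$
If $F_0$ has a density, then $\|x_a-x_b\|^2=o(\|a-b\|)$ as $b\to a$.

P r o o f. Strong concavity and optimality give
$$G(x_a,a)-G(x_b,a)\ge\rho\|x_a-x_b\|^2,$$
and the same holds with $a$ and $b$ interchanged. The sum of these two relations is the first inequality in (4). The second holds because $\phi$ is Lipschitz with constant $2L$.

Let $f$ be a density of $F_0$, and choose a smooth, compactly supported $\tilde f$ with $\int|f-\tilde f|\le\epsilon$. The integral in (4) is at most
$$\Big(2L\epsilon+\sup|\phi|\int\|\nabla\tilde f\|\Big)\|a-b\|.$$
Since $\sup|\phi|\le L'\|x_a-x_b\|\to0$ and $\epsilon$ is arbitrary, the last assertion follows. □

**Definition 1.** Put $Y=(\xi^i-\xi^1)_{i=2}^N=(\eta^i-\eta^1)_{i=2}^N$, and let $\Pi(\cdot\mid Y)$ be a regular conditional distribution of $\eta^1$ given $Y$. *Pitman's estimate* is $\xi^1-\mathsf E(\eta^1\mid Y)$. Its mean square error is
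$$V_N=\mathsf E\|\eta^1-\mathsf E(\eta^1\mid Y)\|^2 .$$
The *fiducial estimate* is $a_N^*=\xi^1-U$, where $U$, given the sample, has the distribution $\Pi(\cdot\mid Y)$.

Every nonrandomized translation equivariant estimate is $\xi^1$ minus a function of $Y$, so its mean square error is at least $V_N$. In particular, $V_N\le s\sigma^2/N$. If $F_0$ has a density $f$, then $a_N^*$ is drawn from the density proportional to $b\mapsto\prod_i f(\xi^i-b)$.

**Lemma 2.** The residuals $\tilde\eta^i=\xi^i-a^*_N$, $i=1,\dots,N$, are independent with distribution function $F_0$. Moreover, $\mathsf E_a\|a_N^*-a\|^2=2V_N$.

P r o o f. We have $\tilde\eta^1=U$ and $(\tilde\eta^i-\tilde\eta^1)_{i\ge2}=Y$. The pairs $(U,Y)$ and $(\eta^1,Y)$ have the same distribution, which proves the first assertion. Further, $a^*_N-a=\eta^1-U$, and given $Y$ the vectors $\eta^1$ and $U$ are independent and identically distributed. This proves the second. □

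For $\eta=(\eta^1,\dots,\eta^N)$ and $r,t>0$ we put
$$\nu_\eta\phi=\frac1N\sum_{i=1}^N\phi(\eta^i)-\int\phi\,\mathrm dF_0,\qquad \phi_{x,h}(z)=g(x,z+h)-g(x_0,z+h),$$
$$S(\eta;r,t)=\sup\{|\nu_\eta\phi_{x,h}|:\ x\in X,\ \|x-x_0\|\le r,\ \|h\|\le t\}.$$

**Lemma 3.** Let $\zeta=Lt/(L'r)$. Then $S=S(\eta;r,t)$ satisfies, for every $y\ge0$,
$$\mathsf ES\le C\,L'r\sqrt{\frac{n+s\log(1+\zeta^2)}{N}},\qquad P\Big\{S>\mathsf ES+\frac{yL'r}{\sqrt N}\Big\}\le e^{-y^2/2}.$$

P r o o f. The functions in question are bounded by $L'r$, and
$$\sup|\phi_{x,h}-\phi_{x',h'}|\le L'\|x-x'\|+2L\|h-h'\|.$$
Let $\mathcal N(u)$ be the number of uniform balls of radius $uL'r$ needed to cover them. Cover the range of $x$ with radius $ur/2$ and the range of $h$ with radius $ut/(4\zeta)$. The usual volume bound gives
$$\mathcal N(u)\le(1+4/u)^n\ \ \text{for }u\ge4\zeta,\qquad \mathcal N(u)\le(1+4/u)^n(12\zeta/u)^s\ \ \text{for }u<4\zeta.$$
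Dudley's inequality (see [5]) states that
$$\mathsf ES\le CL'rN^{-1/2}\int_0^1\sqrt{1+\log\mathcal N(u)}\,\mathrm du.$$
The integral $\int_0^{\min(1,4\zeta)}\sqrt{\log(12\zeta/u)}\,\mathrm du$ is at most $C\zeta$ for $\zeta\le1/4$, and at most $C+\sqrt{\log(12\zeta)}$ otherwise. In both cases it is at most $C\sqrt{\log(1+\zeta^2)}$, which proves the first assertion.

A change of one observation changes $S$ by at most $2L'r/N$. The second assertion is therefore the bounded differences inequality [5]. □

We shall also use the Hellinger distance of finite measures, $\mathcal H^2(\mu,\mu')=\int(\sqrt{\mathrm d\mu}-\sqrt{\mathrm d\mu'})^2$. It does not increase under convolution with a probability measure, and
$$\mathcal H^2\Big(\sum_j\mu_j,\sum_j\mu_j'\Big)\le\sum_j\mathcal H^2(\mu_j,\mu'_j). \tag{5}$$
For probability measures, the total variation distance of the $N$-fold products is at most $\sqrt N\,\mathcal H(\mu,\mu')$.

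## 3. INSTABILITY RESULTS

In this section we fix positive numbers $\beta_N\to0$ and construct a problem with $s=1$, $n=2$.

The distribution will have components concentrated near finer and finer grids, with steps $d_k$. At a suitable sample size $N_k$, the main difficulty in estimating $a$ will be to distinguish $a$ from $a\pm d_k$. A small mean square error then requires answers between these candidates. The integrand will make such intermediate answers lead to wrong decisions.

Let $\psi(t)=\cos^2(\pi t/2)$ for $|t|\le1$, and $\psi(t)=0$ otherwise. This is a probability density. For $k\ge1$ put
$$\varepsilon_k=2^{-k},\qquad w_k=3\cdot4^{-k},\qquad b_k=2-2^{-k}.$$
Let $q_k\in\{\frac12,\frac13,\dots\}$ be a sequence that takes each of these values infinitely often.

Integers $N_1<N_2<\dots$ and steps $d_k$ are defined recursively, starting from $d_0=1/4$. Put
$$I_k=5+3\sum_{1\le j<k}(\varepsilon_jd_j)^{-2}.$$
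Given $N_k$, let $d_k$ be the integer power of 2 determined by
$$\varepsilon_k/2<d_k\sqrt{I_kN_k}\le\varepsilon_k, \tag{6}$$
and let $u_k=1-q_k^{1/N_k}$. With $\delta_t$ denoting the unit mass at $t$, define
$$B_k=\sum_{i\in\mathbb Z}d_k\psi(id_k)\,\delta_{id_k},\qquad M_k=u_k\sum_{|id_k|\le b_k}\delta_{id_k},$$
$$Q_k=\big((w_k-\mu_k)B_k+M_k\big)*K_k .$$
Here $\mu_k$ is the total mass of $M_k$, and $K_k$ is the distribution with density $\psi(t/(\varepsilon_kd_k))/(\varepsilon_kd_k)$. Put $\lambda_k=2\pi/d_k$.

If $k$ is fixed and $N_k\to\infty$, then $d_k$ is of exact order $N_k^{-1/2}$ and $u_k=O(1/N_k)$. Hence $\mu_k\to0$. We can therefore take $N_k$ so large that

a) $d_k\le d_{k-1}^2$,

b) $\mu_k\le w_k/10$, and $\mu_k\le\varepsilon_kd_j^3/N_j$ for $1\le j<k$,

c) $\big|\sum_{j<k}\int\cos(\lambda_kz)\,\mathrm dQ_j(z)\big|\le w_k/10$,

d) $\beta_{N_k}\le2^{-k^2}d_k\sqrt{N_k}$.

Condition c) can be met by the Riemann–Lebesgue lemma, and d) by the left inequality in (6).

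By a), $d_k\le4^{-2^k}$. Thus $1$, $b_k$ and all earlier steps are multiples of $d_k$. Summing $\psi(t)=(1+\cos\pi t)/2$ over the grid shows that $B_k$ has mass 1, so $Q_k$ has mass $w_k$. We define $F_0$ as the distribution function of the probability measure
$$Q=\sum_{k\ge1}Q_k .$$
The density of $Q_k$ is continuous and bounded by $w_k/\varepsilon_k=3\cdot2^{-k}$. Consequently, $Q$ has a continuous, even density vanishing outside $[-2,2]$.

From b), c) and $\sum_{j>k}w_j=w_k/3$ we obtain
$$\sum_{j>k}\mu_j\le \frac{d_k^3}{N_k}, \tag{7}$$
$$\varphi_k:=\int\cos(\lambda_kz)\,\mathrm dQ(z)\ge w_k\Big(\cos(2\pi\varepsilon_k)-\frac1{10}-\frac13\Big)\ge4^{-k}\quad\text{for }k\ge4. \tag{8}$$
In the rest of this section, $o(1)$ refers to $k\to\infty$.

**Lemma 4.** For this distribution,
$$V_{N_k}\le d_k^2\left(\frac{q_k(1+q_k)}{2(1-q_k)^2}+o(1)\right).$$

P r o o f. The midrange is an equivariant estimate, and its error is $T=(\max_i\eta^i+\min_i\eta^i)/2$. It suffices to bound $\mathsf ET^2$.

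Generate every $\eta^i$ by first choosing an atom of one of the measures $(w_j-\mu_j)B_j$, $M_j$, and then adding noise with distribution $K_j$. Let $\mathcal E$ be the event that no atom of any $M_j$, $j>k$, is chosen. By (7), its complement has probability at most $d_k^3$. On $\mathcal E$ we have $|\eta^i|\le b_k+\varepsilon_kd_k$ for all $i$.

Let $J_+$ be the number of consecutive atoms of $M_k$, counted from the right end, that are never chosen. Define $J_-$ in the same way from the left end. For $j$ not exceeding the number of atoms,
$$P\{J_\pm\ge j\}=(1-ju_k)^{N_k}\le q_k^j.$$
Hence
$$\mathsf E\max(J_+,J_-)^2\le2\sum_{j\ge1}(2j-1)q_k^j=\frac{2q_k(1+q_k)}{(1-q_k)^2}\le6 .$$

On $\mathcal E$,
$$b_k-(J_++\varepsilon_k)d_k\le\max_i\eta^i\le b_k+\varepsilon_kd_k,$$
also when no atom of $M_k$ is chosen. The symmetric relation holds for the minimum. Therefore
$$|T|\le d_k\big(\tfrac12\max(J_+,J_-)+\varepsilon_k\big)\quad\text{on }\mathcal E.$$
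Outside $\mathcal E$ we use $|T|\le2$, which contributes at most $4d_k^3$ to $\mathsf ET^2$. □

**Lemma 5.** Let $N=N_k$. Uniformly in $a\in E_1$ and in all events $A$ determined by the sample and the randomization,
$$P_a(A)+P_{a+d_k}(A^c)\ge q_k-o(1).$$

P r o o f. We may take $a=0$. Let a prime denote translation of a measure by $d_k$, and put
$$R_0=Q-u_k\delta_{-b_k}*K_k,\qquad R_1=Q'-u_k\delta_{b_k+d_k}*K_k .$$
These are nonnegative measures of mass $1-u_k\ge0.9$. We compare them component by component.

1. The remaining parts of $M_k*K_k$ and $M_k'*K_k$ coincide.

2. Let $j<k$. The square of the derivative of $\sqrt\psi$ has integral $\pi^2/4<3$. Hence
$$\mathcal H^2(Q_j,Q_j')\le\mathcal H^2(K_j,K'_j)\le3d_k^2(\varepsilon_jd_j)^{-2}.$$

3. Let $j\ge k$. The function $\sqrt\psi$ is Lipschitz with constant $\pi/2$. So the squared distance between $B_j$ and its translate by $d_j$ is at most $(2/d_j)\,d_j\,(\pi d_j/2)^2\le5d_j^2$. Since $d_k$ is a multiple of $d_j$, the triangle inequality gives $\mathcal H^2(B_j,B_j')\le5d_k^2$.

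4. For $j>k$ we have $\mathcal H^2(M_j,M_j')\le2\mu_j$.

Relations (5), (6) and (7) now yield
$$N_k\mathcal H^2(R_0,R_1)\le N_kI_kd_k^2+2d_k^3=o(1).$$
Thus the $N_k$-fold products of the probability measures $R_0/(1-u_k)$ and $R_1/(1-u_k)$ are at total variation distance $o(1)$. The distributions of the sample under $0$ and under $d_k$ are bounded below by these two products, respectively, multiplied by $(1-u_k)^{N_k}=q_k$. The assertion follows. □

Now let $X=[-1,1]^2$, write $x=(x^{(1)},x^{(2)})$, and define
$$g(x,z)=-\|x\|^2+\sum_{k\ge1}\frac{\varepsilon_k}{\lambda_k}\Big[\sin\big(\sqrt{\lambda_k}\,x^{(1)}+\lambda_kz+\theta_k\big)+\sin\big(\sqrt{\lambda_k}\,x^{(2)}+\lambda_kz\big)\Big], \tag{9}$$
with phases $\theta_k$ still to be chosen. This function is continuously differentiable on $E_2\times E_1$. Its Hessian in $x$ is continuous and diagonal, with diagonal entries in $[-3,-1]$. Assumptions i)–iii) hold with $\rho=1/2$, $L=2$, $L'=5$.

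**Lemma 6.** The phases can be chosen so that, for almost every $a$ and all $k\ge k_0(a)$,
$$\frac{d_k}2\le|b-a|\le(1-\varepsilon_k)d_k\quad\Longrightarrow\quad\sqrt{N_k}\,\|x_b-x_a\|^2\ge\beta_{N_k}. \tag{10}$$

P r o o f. Since $Q$ is symmetric, $G(x,a)$ is obtained from (9) by replacing $z$ with $a$ and $\varepsilon_k$ with $\varepsilon_k\varphi_k$. Its Hessian obeys the same bounds. Its unconstrained maximizer has coordinates of modulus at most $1/2$, so $\nabla_xG(x_a,a)=0$.

We first choose the phases. Put
$$\Theta_k(a)=\theta_k+\sqrt{\lambda_k}\,\big(x_a^{(1)}-x_a^{(2)}\big),$$
and let the $\theta_k$ be independent and uniform on $[0,2\pi]$. Fix $a$ and all phases except $\theta_k$. The coordinate $x_a^{(2)}$ does not depend on $\theta_k$. The coordinate $x_a^{(1)}$ is $2\pi$-periodic in $\theta_k$, and by the implicit function theorem its derivative has modulus at most $\varepsilon_k\lambda_k^{-1/2}$.

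Hence $\theta_k\mapsto\Theta_k(a)$ has derivative at least $1/2$ and maps $[0,2\pi]$ onto an interval of length $2\pi$. The probability that $|\sin\Theta_k(a)|<\varepsilon_k$ is therefore at most $2\varepsilon_k$. By the Borel–Cantelli lemma and Fubini's theorem, there are phases such that for almost every $a$
$$|\sin\Theta_k(a)|\ge\varepsilon_k\quad\text{for all sufficiently large }k. \tag{11}$$

Fix such phases and such an $a$. Let $k$ be large and let $b$ satisfy the hypothesis of (10). The bound on the Hessian gives
$$3\|x_b-x_a\|\ge\|\nabla_xG(x_a,b)\|=\|\nabla_xG(x_a,b)-\nabla_xG(x_a,a)\|.$$
The last difference is a series whose $j$th term has norm
$$2\varepsilon_j|\varphi_j|\lambda_j^{-1/2}\,\Big|\sin\frac{\lambda_j(b-a)}2\Big|\,\sqrt{\sin^2v_1+\sin^2v_2}$$
for some $v_1,v_2$ with $v_1-v_2=\Theta_j(a)$.

For $j=k$ the first sine has modulus at least $2\varepsilon_k$. The square root is at least $\varepsilon_k/\sqrt2$, by (11) and $|\sin(v_1-v_2)|\le|\sin v_1|+|\sin v_2|$. In view of (8), the $k$th term has norm at least $32^{-k}\sqrt{d_k}$.

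The terms with $j<k$ contribute at most $Cd_k/\sqrt{d_{k-1}}$, and those with $j>k$ at most $C\sqrt{d_{k+1}}$. By a), both quantities are at most $C\sqrt{d_kd_{k-1}}=o(32^{-k}\sqrt{d_k})$.

So $\|x_b-x_a\|^2\ge2^{-k^2}d_k$ for large $k$, uniformly in $b$. Condition d) gives (10). □

## 4. CONVERGENCE RESULTS

The first theorem is the main result. The estimates in it may depend on $F_0$ and $g$ in any way.

**Theorem 1.** Let $\beta_N>0$, $\beta_N\to0$. There exist a distribution function $F_0$ on $E_1$ with a continuous, even, compactly supported density, and a continuously differentiable function $g$ fulfilling i)–iii) on $X=[-1,1]^2$, with the following property. If $\hat a_N$ is any sequence of estimates and
$$c(a)=\limsup_{N\to\infty}\frac{\mathsf E_a(\hat a_N-a)^2}{V_N},$$
then for Lebesgue almost every $a$ with $c(a)<2$,
$$\limsup_{N\to\infty}P_a\Big\{\sqrt N\,\|x_{\hat a_N}-x_a\|^2\ge\beta_N\Big\}\ge\frac{(2-c(a))^2}{72}. \tag{12}$$

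P r o o f. We take the problem of Section 3. Since $F_0$ has a density, $V_N>0$.

Suppose that the assertion fails on a set of positive measure. Then there exist rational numbers $c\in(0,2)$ and $\alpha<(2-c)^2/72$, an index $k_0$, and a bounded set $A$ of positive measure with the following property. For all $a\in A$ and $k\ge k_0$, implication (10) holds and
$$\mathsf E_a(\hat a_{N_k}-a)^2\le cV_{N_k},\qquad P_a\Big\{\sqrt{N_k}\,\|x_{\hat a_{N_k}}-x_a\|^2\ge\beta_{N_k}\Big\}\le\alpha .$$
By (10), for these $a$ and $k$,
$$P_a\big\{d_k/2\le|\hat a_{N_k}-a|\le(1-\varepsilon_k)d_k\big\}\le\alpha. \tag{13}$$

Fix $q\in\{\frac12,\frac13,\dots\}$ and an integer $m\ge1$, and let $k\to\infty$ through the indices with $q_k=q$. Translation is continuous in $L^1$, so the measure of $\bigcap_{i=0}^m(A-id_k)$ tends to that of $A$. Thus, for large $k$, the set $A$ contains a progression $a_i=a_0+id_k$, $i=0,\dots,m$.

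Lemma 5 gives, for $i<m$,
$$P_{a_i}\{\hat a_{N_k}-a_i\ge d_k/2\}+P_{a_{i+1}}\{\hat a_{N_k}-a_{i+1}<-d_k/2\}\ge q-o(1).$$
Adding these inequalities, we get
$$\sum_{i=0}^mP_{a_i}\{|\hat a_{N_k}-a_i|\ge d_k/2\}\ge mq-o(1).$$
According to (13), some $i$ then satisfies
$$\mathsf E_{a_i}(\hat a_{N_k}-a_i)^2\ge(1-\varepsilon_k)^2d_k^2\Big(\frac{mq}{m+1}-\alpha-o(1)\Big).$$
We compare this with Lemma 4, let $k\to\infty$, and then let $m\to\infty$. The result is
$$q-\alpha\le\frac c2\cdot\frac{q(1+q)}{(1-q)^2}.$$

Put $\gamma=1-c/2$ and $q=1/\lceil8/\gamma\rceil$, so that $\gamma/9\le q\le\gamma/8$. For $q\le1/8$ we have $(1+q)/(1-q)^2\le1+4q$. It follows that
$$\alpha\ge q(\gamma-4q)\ge\frac{\gamma^2}{18}=\frac{(2-c)^2}{72},$$
contrary to the choice of $\alpha$. □

**Remarks.**

1. The sequence $\beta_N$ cannot be replaced by a positive constant. If $F_0$ has a density and $c(a)<\infty$, then $\sqrt N\|x_{\hat a_N}-x_a\|^2\to0$ in probability, by Lemma 1.

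2. An exceptional set of parameters is unavoidable, since a constant estimate is exact at one point.

3. The sample sizes $N_k$ used in the proof form a sparse sequence. Theorem 1 excludes a faster convergence rate; it does not assert a large error for every $N$.

We next show that the number 2 in Theorem 1 cannot be increased.

**Theorem 2.** Let $F_0$ be any distribution function on $E_s$ with $\mathsf E\|\eta^1-\mathsf E\eta^1\|^2\le s\sigma^2$, let i)–iii) be fulfilled, and put
$$\kappa=\frac{\rho L\sigma}{L'^2}.$$
Then the fiducial estimate, which does not depend on $g$ or $X$, satisfies for every $N\ge1$ and every $a\in E_s$
$$\mathsf E_a\|a_N^*-a\|^2=2V_N,\qquad \mathsf E_a\|x_{a^*_N}-x_a\|^2\le C\,\frac{L'^2}{\rho^2}\cdot\frac{n+s\log(1+\kappa)}N. \tag{14}$$

P r o o f. The equality is contained in Lemma 2. Replacing $g(x,z)$ by $g(x,z+a)$, we may assume that $a=0$.

Write $\Delta=a^*_N$ and $R=\|x_\Delta-x_0\|$. Since $\eta^i=\tilde\eta^i+\Delta$, we have $\phi_{x,0}(\eta^i)=\phi_{x,\Delta}(\tilde\eta^i)$ for every $x$. Lemma 1 therefore gives
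$$2\rho R^2\le\int(\phi_{x_\Delta,\Delta}-\phi_{x_\Delta,0})\,\mathrm dF_0=\nu_\eta\phi_{x_\Delta,0}-\nu_{\tilde\eta}\phi_{x_\Delta,\Delta}. \tag{15}$$
By Lemma 2, each of $\eta$ and $\tilde\eta$ is a sample from $F_0$. Their mutual dependence will play no role.

Put $D=n+s\log(1+\kappa)$, and for integers $j,l\ge0$ let
$$r_j=2^j\frac{L'}\rho\sqrt{\frac DN},\qquad t_l=2^l\sigma\sqrt{\frac sN}.$$
For $\zeta=Lt_l/(L'r_j)$ we have
$$\zeta^2\le\frac{4^l\kappa^2}{\log(1+\kappa)}\le4^l\kappa(1+\kappa),$$
and hence $\log(1+\zeta^2)\le2\cdot4^l\log(1+\kappa)$. Also $\rho r_0\ge L'/\sqrt N$. Lemma 3 thus provides an absolute constant $C_1$ such that
$$P\Big\{\frac{S(\eta;r_j,t_l)}{\rho r_0r_j}>C_12^l+y\Big\}\le e^{-y^2/2},\qquad y\ge0.$$
Define
$$T(\eta)=\sup_{j,l\ge0}\Big(\frac{S(\eta;r_j,t_l)}{\rho r_0r_j}-C_12^l-j-l\Big)_+ .$$
Summation over $j$ and $l$ gives $P\{T(\eta)>y\}\le Ce^{-y^2/2}$. Consequently, $\mathsf ET(\eta)^2=\mathsf ET(\tilde\eta)^2\le C$.

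Suppose that $R>r_0$, and take the smallest $j$ and $l$ with $R\le r_j$ and $\|\Delta\|\le t_l$. Then $r_j<2R$, and (15) yields
$$\frac R{r_0}\le2C_12^l+2j+2l+T(\eta)+T(\tilde\eta).$$
Here $2j\le2+2\log_2(R/r_0)\le C+R/(2r_0)$ and $l\le2^l\le1+2\|\Delta\|/t_0$. Therefore
$$R\le Cr_0\Big(1+\frac{\|\Delta\|}{t_0}+T(\eta)+T(\tilde\eta)\Big),$$
and this also holds when $R\le r_0$. Since $\mathsf E\|\Delta\|^2=2V_N\le2t_0^2$, we conclude that $\mathsf ER^2\le Cr_0^2$. □

Taking $\beta_N=1/\log(N+1)$ in Theorem 1, and using (3) and Theorem 2, we obtain the following assertion.

**Corollary 1.** There is a problem (1) with $s=1$, $n=2$, fulfilling i)–iii), in which:

1. $N^{1/2}\|x_N^{\rm emp}-x_a\|$ and $N^{1/2}\|x_{a_N^*}-x_a\|$ are bounded in mean square for every $a$.

2. If $\hat a_N$ is Pitman's estimate, or any sequence of estimates with $c(a)<2$ for all $a$, then for almost every $a$ and every $\epsilon>0$ the sequence $N^{1/4+\epsilon}\|x_{\hat a_N}-x_a\|$ is not bounded in probability.

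In this problem the loss $G(x_a,a)-G(x,a)$ lies between $\frac12\|x-x_a\|^2$ and $\frac32\|x-x_a\|^2$. So the empirical solution has loss of order $N^{-1}$, whereas Pitman's estimate does not achieve the order $N^{-1/2-\epsilon}$ for any $\epsilon>0$, although the model is correct.

## 5. COMPARISON WITH THE EMPIRICAL SOLUTION

The bound (14) contains the term $s\log(1+\kappa)$, which is absent from (3). We show that no estimate of location chosen without knowledge of the integrand can remove it, however inefficient that estimate is allowed to be.

The distribution below carries a pseudorandom pattern that correlates poorly with its translates. Random patterns were used by Compton and Valiant [3] for a lower bound on the error of the location estimate itself.

**Theorem 3.** There is an absolute constant $c_0>0$ with the following property. Let $s\ge1$ and $\rho,L,L',\sigma>0$ be given, and let $N$ be sufficiently large. Then there exist, all depending on $N$,

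1. a distribution function $F_0$ on $E_s$ with $\mathsf E\|\eta^1-\mathsf E\eta^1\|^2\le s\sigma^2$,

2. a compact interval $X\subset E_1$,

3. a finite family $\mathcal G$ of functions fulfilling i)–iii),

such that every estimate $\hat a_N$ that is the same for all $g\in\mathcal G$ satisfies
$$\max_{g\in\mathcal G}\ \sup_{a\in E_s}\ \mathsf E_a|x_{\hat a_N}-x_a|^2\ge c_0\,\frac{L'^2}{\rho^2}\cdot\frac{s\log(1+\kappa)}N .$$

P r o o f. First, we need a lattice $\Lambda_0\subset E_s$ with minimal distance at least 1 and covering radius less than 2. The following argument goes back to Rogers [9]. Among the lattices containing $\mathbb Z^s$ and having minimal distance at least 1, take one in which $\mathbb Z^s$ has the largest index; the index is bounded by a volume comparison. Suppose that its covering radius is $\mu\ge2$. A point at distance $\mu$ from $\Lambda_0$ lies within $\mu/2$ of some $y\in\frac12\Lambda_0$. Then $\operatorname{dist}(y,\Lambda_0)\ge1$, and the lattice $\Lambda_0\cup(y+\Lambda_0)$ contradicts maximality.

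By Bertrand's postulate there is a prime $p$ with $17+\kappa\le p\le2(18+\kappa)$. Put
$$m=p^s,\qquad\delta=\sqrt{\frac{\log m}{10N}},\qquad\tau=\frac\sigma2,\qquad\ell=\frac{\tau\delta}{2p},\qquad\Lambda=\ell\Lambda_0,$$
and assume that $N$ is so large that $\delta\le1$. Each of the $m$ classes of $\Lambda/p\Lambda$ has a representative $v$ with $\|v\|\le2p\ell=\tau\delta$. We fix such representatives.

Identify $\Lambda/p\Lambda$ with the additive group of the field with $m$ elements. Let $\chi$ be the quadratic character of this field, with $\chi(0)=0$, regarded as a function on $\Lambda$. With sums taken over the $m$ classes, it satisfies (see [7, Chapter 5])
$$\sum_y\chi(y)=0,\qquad\sum_y\chi(y)\chi(y+y')=\begin{cases}m-1,&y'\in p\Lambda,\\-1,&y'\in\Lambda\setminus p\Lambda.\end{cases} \tag{16}$$

Let $\Gamma$ be the probability measure on $\Lambda$ with $\Gamma(y)$ proportional to $\exp(-\|y\|^2/(2\tau^2))$. Since $\ell$ is of order $N^{-1/2}$, the Poisson summation formula gives $m\Gamma(y+p\Lambda)=1+o(1/N)$ for every class. Let $F_0$ correspond to the probability measure
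$$Q(y)=\frac{(1+\delta\chi(y))\,\Gamma(y)}{m\,\Gamma(y+p\Lambda)},\qquad y\in\Lambda .$$
The class of $y$ has probability exactly $(1+\delta\chi(y))/m$. By convergence of Riemann sums, $\int\|y\|^2\,\mathrm dQ\to s\tau^2$. So the variance condition holds for large $N$.

Next we show that the class of the parameter cannot be identified. Let $Q_v$ be the translate of $Q$ by a representative $v$. From (16) and the identity
$$\frac{\Gamma(y-v)^2}{\Gamma(y)}=e^{\|v\|^2/\tau^2}\,\Gamma(y-2v)$$
we get, for the Kullback–Leibler divergence,
$$\mathrm{KL}(Q_v\,\|\,\Gamma)\le\log\sum_{y\in\Lambda}\frac{Q(y-v)^2}{\Gamma(y)}\le\frac{\|v\|^2}{\tau^2}+\log(1+\delta^2)+o(1/N)\le\frac{\log m}{4N}$$
for large $N$. The $m$ sets $D_v=\{b:\operatorname{dist}(b,v+p\Lambda)<\ell/2\}$ are disjoint. Fano's inequality therefore gives
$$\frac1m\sum_vP_v\{\hat a_N\in D_v\}\le\frac{N\max_v\mathrm{KL}(Q_v\,\|\,\Gamma)+\log2}{\log m}\le\frac12. \tag{17}$$

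It remains to define the integrands. Put
$$\phi(z)=\sum_{y\in\Lambda}(1+\chi(y))\Big(\frac\ell2-\|z-y\|\Big)_+-\frac\ell2,\qquad\Phi(b)=\int\phi(z+b)\,\mathrm dQ(z).$$
At each point at most one summand is nonzero. Hence $\phi$ is Lipschitz with constant 2, and $|\phi|\le\ell/2$. If $\operatorname{dist}(b,\Lambda)\ge\ell/2$, then $\Phi(b)=-\ell/2$. If $b=y'+e$ with $y'\in\Lambda$ and $\|e\|<\ell/2$, then
$$\Phi(b)=\Big(\frac\ell2-\|e\|\Big)\Big(1+\frac\delta m\sum_y\chi(y)\chi(y+y')\Big)-\frac\ell2,$$
the sum being over classes. By (16), $\Phi(0)\ge\frac25\ell\delta$, while $\Phi(b-v)\le0$ for $b\notin D_v$.

Define $r>0$ by
$$r^2=\frac{L\ell\delta}{10\rho}=\frac{\kappa}{40p}\cdot\frac{L'^2\delta^2}{\rho^2}.$$
Let $X=[0,r]$, and let $\mathcal G$ consist of the functions
$$g_v(x,z)=-\rho x^2+\frac{5\rho r}{\ell\delta}\,x\,\phi(z-v).$$
They fulfil i). Their Lipschitz constant in $z$ is at most $10\rho r^2/(\ell\delta)=L$. Their Lipschitz constant in $x$ is at most $2\rho r+5\rho r/(2\delta)\le5\rho r/\delta\le L'$, because $\kappa\le p$.

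For the integrand $g_v$, the bounds on $\Phi$ show that $x_v=r$ and that $x_b=0$ for $b\notin D_v$. By (17), there is a $v$ such that, for this integrand,
$$\mathsf E_v|x_{\hat a_N}-x_v|^2\ge\frac{r^2}2=\frac{L'^2}{\rho^2}\cdot\frac{s}{800N}\cdot\frac{\kappa\log p}{p}.$$
Treating $\kappa\le1$ and $\kappa>1$ separately, we find that $\kappa\log p/p\ge\log(1+\kappa)/38$. This completes the proof. □

For $n=1$, $s\log(1+\kappa)\ge1$ and large $N$, the bounds of Theorems 2 and 3 differ only by an absolute factor. In this range the fiducial estimate is optimal in the worst case, up to that factor, among all estimates not depending on the integrand. It still loses a factor of order $s\log(1+\kappa)$ against (3).

## 6. CONCLUSION

Under assumptions i)–iii) and a finite variance, the exponent that can be guaranteed for the optimal solution depends on the efficiency demanded of the location estimate. If the mean square error must stay below $cV_N$ with $1\le c<2$, the exponent $1/4$ obtained in [6] is the best possible. At $c=2$ the exponent $1/2$ is attained, by one estimate for all integrands.

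We have not decided whether the term $n$ in (14) can be replaced by 1, or whether both conclusions of Theorem 2 can be obtained without randomization. Chance constrained problems, in which the feasible set also depends on the parameter, are not covered by Theorem 2.
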